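\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can Market-Clearing Prices Be Learned from Far Fewer Buyers than Goods?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual way to learn prices for $m$ scarce goods is to solve the allocation problem on a sample of buyers and post its dual solution. For general bundles, the known guarantees for such static prices need a number of sampled units per good that is at least linear in $m$. We show that a polylogarithmic number is enough if the supplies are perturbed by Gumbel noise before the solver is called. Suppose each of $n$ independent buyers chooses her exact favorite among at most $M$ bundles of arbitrary size. With supply $O(\epsilon^{-3}\log^3(mn)\log(nM))$ and one sampled market, all but an $O(\epsilon)$ fraction of fresh buyers can be given what they demand, in expectation. When supply is proportional to the number of buyers, every good also clears to relative error $O(\epsilon)$. No smoothness of demand is assumed, and without the noise the same solver can create almost twice as much demand as supply. The proof parallels the auxiliary model technique from feature-based reinforcement learning. As a further consequence, quantile regression with a randomly weighted $\ell_1$ penalty is calibrated on exponentially many overlapping groups, with no density assumption.
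\end{abstract}

\section{Introduction}

Posted prices are among the simplest decision rules that are learned from data. A seller looks at yesterday's buyers, solves a linear program to allocate her goods among them, and posts the dual solution. Today's buyers then take whatever they like best at those prices. This plug-in approach is basic to online resource allocation \citep{devanur2009,feldman2010,agrawal2014}. \citet{hsu2016} studied it as a generalization problem: when do prices that clear a sample also clear a fresh market?

The available answers require a market that is large compared with the number of goods $m$. Prices have $m$ free parameters, and uniform convergence over them costs $\widetilde O(m/\epsilon^2)$ sampled units of each good. The linear factor is still present in the recent bound of \citet{teng2026}. It leaves no guarantee when goods outnumber buyers, as happens when each request occupies many links of a network over many time slots. Methods that keep changing their prices need only a supply of order $\log m/\epsilon^2$, but they do not produce a single price vector that can be posted. This leads to the following question.

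\begin{center}
\emph{Must a market be polynomially large in the number of goods\\ for learned static prices to coordinate it?}
\end{center}

The difficulty is that buyers respond exactly. Demand can change completely under an arbitrarily small change of prices. Prices that nearly minimize the dual objective may therefore be far from clearing the market, and so may any rounding or averaging of good prices.

We show that the answer is no. Our algorithm adds independent noise to the supply of each good and calls a linear programming solver once. Let $A\le 2n$ be the volume of the market, which is essentially the largest number of buyers that the supply can serve. With polylogarithmic supply, the prices clear every good up to $O(\epsilon A)$ units, and refusing $O(\epsilon A)$ fresh buyers is enough to give everyone else exactly what they demand. Bundles may have any size, and buyers need not be identically distributed. Table~\ref{tab} compares these guarantees with earlier ones.

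The analysis parallels the technique that \citet{cui2020} use for plug-in planning with linear features. They reproduce the effect of a block of samples in an auxiliary model that lacks the block, by shifting the reward along the block's feature vector. They then take a union bound over a small net of auxiliary models that does not depend on the randomness under study. Both steps have counterparts here. The effect of a buyer is reproduced by shifting the supply along her bundle. A small net of auxiliary markets, which does not depend on the noise, shows that few goods sell out. Only those goods can reveal the shift, so the noise hides it.

\begin{table}[t]
\centering
\caption{Data needed to learn one static price vector}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Result & Requirement & Guarantee\\
\midrule
\citet{agrawal2014}, one-time learning & $B=\widetilde O(m/\epsilon^2)$ & relative welfare loss $O(\epsilon)$\\
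\citet{hsu2016} & $B=\widetilde O(m/\epsilon^2)$ & error $O(\epsilon B)$ on each good\\
\citet{teng2026} & $\widetilde O(m/\epsilon^2)$ sampled markets & relative welfare loss $O(\epsilon)$\\
Theorem~\ref{thm:clear} & $B=\widetilde O(\rho/\epsilon^3)$ & error $O(\epsilon B)$ on each good\\
Theorem~\ref{thm:serve} & $B=\widetilde O(1/\epsilon^3)$ & refusals and welfare loss $O(\epsilon A)$\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.92\textwidth}{\footnotesize $B$ is the supply per good in the training sample and $\rho=A/B$. The ratio $\rho$ is $O(1)$ if $B=\Omega(n)$, or if every nonempty bundle has size $\Omega(m)$. The notation $\widetilde O$ hides powers of $\log(mnM/\epsilon)$. Our bounds hold in expectation.}
\end{table}

\section{Related Work}

\paragraph{Learning prices} \citet{devanur2009}, \citet{feldman2010} and \citet{agrawal2014} learn dual prices from an initial fraction of the arrivals. Their proofs take a union bound over all price vectors. \citet{molinaro2014} remove the dependence on $n$ at the cost of a quadratic dependence on $m$. The closest works to ours are \citet{hsu2016}, who prove uniform convergence of demand for arbitrary valuations, and \citet[Theorem 2.1]{teng2026}, who treat non-identical buyers under the genericity assumption that we use. Logarithmic supply is known to suffice when the program is re-solved or the prices are updated during the sale \citep{kesselheim2014,agrawal2015,ghuge2025}.

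\paragraph{Decoupling and perturbation} The auxiliary models of \citet{cui2020} extend the absorbing models of \citet{agarwal2020}. Hiding one record behind a random linear term is the idea of objective perturbation \citep{chaudhuri2011}, whose usual analysis needs a smooth, strongly convex objective. Paying only for the noisy thresholds that are reached is the idea of the sparse vector technique \citep{dwork2014}. Our change of measure is a finite version of the likelihood ratio on a stopping set \citep{zuyev1999}. The net comes from the multiplicative weights potential of \citet{hardt2010}. Exponential shifts are used to limit near-ties by \citet{miller2013}, and the passage from total variation stability to generalization follows \citet{bassily2016}. The new steps are to show that Gumbel supplies leave few constraints of the program tight, and that this makes its exact dual solution stable.

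\paragraph{Group-conditional coverage} \citet{jung2023} and \citet{gibbs2023} calibrate prediction sets by quantile regression on $d$ features. \citet{duchi2025} bounds the sample-conditional coverage error of the fitted linear threshold at the rate $\sqrt{d\log(n/d)/n}$. Logarithmic dependence on $d$ is known for randomized predictors outside the linear class \citep{gupta2022}. Section~\ref{sec:qr} obtains polylogarithmic dependence for a single linear threshold. Random penalty weights were used earlier for variable selection by \citet{meinshausen2010}.

\section{Preliminaries}

\paragraph{Market} There are $n\ge2$ buyers and $m$ goods, each with supply $B\in[1,n]$. A good with larger supply is covered by rescaling its unit. A buyer $z$ is a menu of at most $M$ options $(v_o,a_o)$, where $M\ge2$. Here $v_o\in\R$ is a value and $a_o\in[0,1]^m$ is a bundle. The option $(0,0)$ is called \emph{empty}. At prices $p\in\R_+^m$ the buyer takes the first option $o(z,p)$ that attains
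\[
u(z,p)=\max_o\{v_o-\ip{a_o}{p}\}.
\]
We write $a(z,p)$ for its bundle, and we call the buyer \emph{tied} if the maximizer is not unique.

\paragraph{Sampling} The learner sees one market $S=(z_1,\dots,z_n)$, where the $z_i\sim\mathcal D_i$ are independent. Prices are tested on an independent copy $S'=(z_1',\dots,z_n')$. The expected demand is $D(p)=\sum_i\E\,a(z_i',p)$.

\paragraph{Allocation program} A fractional allocation $x$ gives each buyer a distribution $x_i$ over her options. Its \emph{load} is $\sum_{i,o}x_{io}a_{io}$. For $C\in\R^m$, the program $\LP(S,C)$ maximizes $\sum_{i,o}x_{io}v_{io}$ subject to the load being at most $C$. Its dual is
\[
\min_{p\ge0}\ F_{S,C}(p),\qquad F_{S,C}(p)=\ip{C}{p}+\sum_iu(z_i,p).
\]
The dual has a minimizer exactly when the program is feasible. In that case $p(S,C)$ is the minimizer of least Euclidean norm, and otherwise $p(S,C)=0$. The benchmark $\OPT$ is the expected value of $\LP(S,B\one)$.

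\paragraph{Clearing error} Fix $\epsilon\in(0,1/2]$. We want no good to be over-demanded, and we want every good with a positive price to sell at least $(1-\epsilon)B$ units. The largest violation is
\[
\err(p)=\max\Big\{0,\ \max_k\big(D_k(p)-B\big),\ \max_{k:\,p_k>0}\big((1-\epsilon)B-D_k(p)\big)\Big\}.
\]

\begin{definition}[Volume]
Let $A(S)$ be $B$ plus the largest total weight that a fractional allocation with load at most $B\one$ can place on nonempty options. The volume of the market is $A=\E A(S)$.
\end{definition}

Always $B\le A\le 2n$. If every nonempty option has $\|a\|_1\ge\gamma m$, then $A\le(1+1/\gamma)B$ however large $n$ is.

\section{Empirical Market Construction}

Prices cannot split a set of identical buyers, so some condition on ties is needed.

\begin{assumption}[Genericity]\label{as:gen}
For every $i$ and every fixed $p\in\R^m_+$, the options of $z_i$ have pairwise distinct utilities $v_o-\ip{a_o}{p}$ almost surely.
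\end{assumption}

This holds if the values of the nonempty options have a joint density given the bundles. No bound on that density enters our results.

\begin{assumption}[Feasibility]\label{as:feas}
Almost surely, $\LP(S,(1-\epsilon)B\one)$ is feasible.
\end{assumption}

This is automatic when every menu contains the empty option. The weaker form is used in Section~\ref{sec:qr}.

The customary safeguard in price learning is to shrink all supplies by a common factor. With many goods this is not enough.

\begin{proposition}\label{prop:fail}
Let $n\ge4$, $m\ge10n^2$ and $B=n/4$. There is a market of identically distributed buyers with $M=2$, satisfying both assumptions, for which the following holds with probability at least $0.95$. For every $t\in(0,B]$, the dual of $\LP(S,t\one)$ has a unique solution $p$, and $D_k(p)\ge1.9B$ for every good $k$.
\end{proposition}

Algorithm~\ref{alg} instead shrinks each supply by its own random amount. Set
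\[
\iota=\log(4mn),\qquad \ell=\log(2nM),\qquad \eta=\frac{2\iota}{\epsilon B},\qquad b=\Big(1-\frac\epsilon2\Big)B.
\]

\begin{algorithm}[H]
\caption{Plug-in Pricing with Gumbel Supplies}\label{alg}
\KwIn{A sampled market $S$, the supply $B$, an accuracy $\epsilon$.}
Draw independent standard exponential variables $\xi_1,\dots,\xi_m$\;
Set $C_k=b+\eta^{-1}\log\xi_k$ for each good $k$\;
Solve $\LP(S,C)$\;
\KwOut{The dual solution $\widehat p=p(S,C)$.}
\end{algorithm}

The value of the program is concave in $C$, so it is differentiable at almost every feasible $C$. The dual solution is therefore almost surely unique when it exists, and any exact solver can be used.

\section{Plug-in Pricing for Arbitrary Bundles}

Throughout, expectations are over the sampled markets and the noise, and
\[
\Delta=\frac{2100\,\iota^3\ell}{\epsilon^2B}.
\]

\subsection{Main Results}

\begin{theorem}[Clearing every good]\label{thm:clear}
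Suppose Assumptions~\ref{as:gen} and~\ref{as:feas} hold and $\Delta\le1$. The output of Algorithm~\ref{alg} satisfies
\[
\E\,\err(\widehat p)\le\Delta A.
\]
In particular, if $A\le\rho B$ and $B\ge2100\rho\,\iota^3\ell/\epsilon^3$, then $\E\,\err(\widehat p)\le\epsilon B$.
\end{theorem}

The maximum over goods is inside the expectation. When $B=\Omega(n)$, a sample of $\widetilde O(\epsilon^{-3})$ buyers therefore clears all $m$ goods at once. This applies to the market of Proposition~\ref{prop:fail}. The next theorem places no condition on the ratio $A/B$.

\begin{theorem}[Serving almost every buyer]\label{thm:serve}
Suppose Assumption~\ref{as:gen} holds, every menu contains the empty option, all values lie in $[0,1]$, and $B\ge2100\,\iota^3\ell/\epsilon^3$. Let $R\subseteq[n]$ be a smallest set such that $\sum_{i\notin R}a(z_i',\widehat p)\le B\one$. Then
\[
\E|R|\le3\epsilon A,
\]
and the buyers outside $R$ obtain expected total value at least $\OPT-5\epsilon A$.
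\end{theorem}

\subsection{The Auxiliary Market Technique}

The prices depend on every sampled buyer, so sampled demand is a biased estimate of fresh demand. We remove this dependence with two kinds of auxiliary markets.

\begin{definition}[Auxiliary markets]\label{def:aux}
Let $S_{-i}$ be $S$ without buyer $i$. The \emph{shifted market} for her option $o$ is $\LP(S_{-i},C-a_{io})$. Given reference distributions $\pi_i$ on the menus and a vector $\theta\in\R^m$, the \emph{logit market} is the fractional allocation
\[
\pi^\theta_{io}\propto\pi_{io}\exp(-\ip{\theta}{a_{io}}).
\]
\end{definition}

If buyer $i$ is not tied, then one of her shifted markets has exactly the prices $\widehat p$ (Lemma~\ref{lem:shift}). It remains to show that shifting the supply by a bundle hardly changes the law of the prices. The law of $C$ itself can change completely, since a bundle may have $m$ nonzero entries. However, the solution sees the exact supply only of the goods that sell out. Of the others it sees only that supply exceeds load. For Gumbel noise this gives an explicit likelihood ratio (Lemma~\ref{lem:measure}).

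The logit markets show that few goods sell out. Every feasible load is within $1/\eta$ of the load of a logit market whose parameter lies in a small grid (Lemma~\ref{lem:net}). A fixed load that comes close to many of the random supplies is exponentially unlikely to stay below all of them. A union bound over the grid leaves $O(\Delta A)$ sold-out goods (Lemma~\ref{lem:few}). This bounds both the number of tied buyers and the likelihood ratio. Summed over buyers, the total variation effect of deleting one buyer is then $O(\Delta A)$ (Lemma~\ref{lem:stable}). Both theorems follow by choosing suitable test functions.

\section{Extension to Quantile Regression}\label{sec:qr}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in[-1,1]^d\times\R$, and fix a level $\tau\in(0,1)$. In conformal prediction, $Y$ is a score and the coordinates of $X$ may indicate overlapping groups. We view each observation as a buyer in a market with $2d$ goods, indexed by $(k,\pm)$. She has two options $w\in\{\tau,\tau-1\}$. Option $w$ has value $wY_i$ and uses $(1\pm wX_{ik})/2$ units of good $(k,\pm)$.

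Run Algorithm~\ref{alg} with $B=n/(2(1-\epsilon))$, and set $\widehat\theta_k=(\widehat p_{k,+}-\widehat p_{k,-})/2$. When all the weights $\omega_{k,\pm}=2C_{k,\pm}-n$ are nonnegative, $\widehat\theta$ minimizes
\[
\sum_i\max_{w\in\{\tau,\tau-1\}}w\,(Y_i-\ip{\theta}{X_i})+\sum_k\big(\omega_{k,+}(\theta_k)_++\omega_{k,-}(-\theta_k)_+\big).
\]
This is quantile regression with a randomly weighted $\ell_1$ penalty.

\begin{theorem}[Coverage with many features]\label{thm:qr}
Suppose $\Pb(Y=\ip{\theta}{X})=0$ for every $\theta$, and let $\epsilon=(4200\log^4(8dn)/n)^{1/3}\le1/2$. For a fresh pair $(X,Y)$,
\[
\E\max_{k\le d}\Big|\E\big[X_k\big(\I\{Y\le\ip{\widehat\theta}{X}\}-\tau\big)\,\big|\,\widehat\theta\big]\Big|\le6\epsilon.
\]
\end{theorem}

The error tends to zero whenever $\log d=o(n^{1/4})$, whereas the bounds from uniform convergence require $d=o(n)$. The guarantee concerns the $d$ given features and is not uniform over their span.

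\section{Discussion}

Static prices can coordinate a market whose supply is only polylogarithmic in the number of goods, even when bundles are large and demand is arbitrarily sensitive to prices. The plug-in solver achieves this once its supplies are randomized. Our results leave the following points open.

\begin{itemize}
\item \emph{The exponent of $\epsilon$.} With one good the task is quantile estimation, which needs order $\epsilon^{-2}$ samples. We prove $\epsilon^{-3}$ and do not know the optimal exponent. For small $m$ the earlier bounds are better.
\item \emph{Markets of large volume.} Our errors are measured against $A$. When $A\gg B$ we bound the number of refusals, but we do not obtain relative error $\epsilon$ on each good. The welfare bound is additive, and the refusals are chosen by the seller rather than by order of arrival.
\item \emph{Exponentially large menus.} The required supply is linear in $\log M$. For menus that contain all $2^m$ bundles, it is again linear in $m$.
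\end{itemize}

\section*{Broader Impact}
This work is theoretical. The bound on refusals is an average over buyers, so a seller who applies it should check separately whether refusals fall on particular groups.

\appendix

\paragraph{Notation} Put $\beta=\eta^2B$ and $\kappa=\beta\iota\ell$, so that $\Delta=525\kappa$. Since $\iota,\ell\ge2$, $\epsilon\le1/2$ and $A(S)\ge B$, we have
\[
\eta B\ge1,\qquad \kappa A(S)\ge256.
\]
If $\Delta\le1$, then $\beta\le1$. Let $G$ be the event that $(1-\epsilon)B\le C_k\le B$ for all $k$. This says that $|\log\xi_k|\le\iota$ for all $k$, so
\[
\Pb(G^c)\le2me^{-\iota}=\frac1{2n}.
\]

For fixed $S$, we call $C$ \emph{feasible} if $\LP(S,C)$ is feasible. Under Assumption~\ref{as:feas}, this holds on $G$. For feasible $C$, let $x=x(C)$ be the optimal allocation of least Euclidean norm, let $L$ be its load, and set
\[
T=\{k:L_k=C_k\},\qquad \lambda_k=e^{\eta(L_k-b)},\qquad \Lambda=\sum_k\lambda_k.
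\]
By complementary slackness, $p(S,C)$ is supported on $T$, and each $x_i$ is supported on the best options of $z_i$ at those prices. The maps $x$ and $p$ are semialgebraic and hence measurable. We often use $e^t\le1+t+t^2$ for $|t|\le1$.

\section{Empirical Market Construction}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Each buyer has the empty option and one other. Its bundle is $(\one+e_J)/2$, with $J$ uniform on $[m]$. Its value is independent of $J$ and uniform on $[1-\frac1{2n},1]$. Both assumptions hold. With probability at least $1-n^2/(2m)\ge0.95$, the indices $J_1,\dots,J_n$ are distinct. We work on this event.

Give every buyer the fraction $2t/(n+1)\in(0,1)$ of her bundle. The load is $t$ on each good $J_i$ and less than $t$ on every other good. Complementary slackness with this allocation requires that $p$ vanish off $\{J_1,\dots,J_n\}$ and that $v_i=(\sum_kp_k+p_{J_i})/2$ for every $i$. The only solution has
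\[
\sum_kp_k=\frac{2\sum_jv_j}{n+1},\qquad p_{J_i}=2v_i-\frac{2\sum_jv_j}{n+1}.
\]
It is nonnegative because $v_i>n/(n+1)$. So the allocation is optimal and $p$ is the unique dual solution.

A fresh buyer with an unseen index faces a price of at most $n/(n+1)$ and therefore buys. Hence $D_k(p)\ge\frac n2(1-n/m)\ge1.9B$ for every $k$.
\end{proof}

The next lemma is a version of the usual count of ties \citep{devanur2009,agrawal2014}.

\begin{lemma}\label{lem:ties}
Under Assumption~\ref{as:gen}, the following holds almost surely. For every $p\in\R^m_+$, at most $|\mathrm{supp}(p)|$ buyers of $S$ are tied at $p$.
\end{lemma}

\begin{proof}
Fix $K\subseteq[m]$, a buyer $j$, a set $I\subseteq[n]\setminus\{j\}$, and a pair of options for each $i\in I$. Let $Q$ be the set of $q\ge0$ supported on $K$ at which each of these pairs has equal utilities. When $Q$ is nonempty, its least-norm point is independent of $z_j$. The options of $z_j$ thus have distinct utilities at that point almost surely. There are finitely many such choices, so this holds for all of them at once.

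Now suppose that $|K|+1$ buyers are tied at some $p$ with support $K$, and choose one tied pair for each. This gives $|K|+1$ consistent affine equations in $|K|$ unknowns, so one of them follows from the others. Let $j$ be its buyer, and let $I$ consist of the other $|K|$ buyers. Then $p\in Q$, and two options of $z_j$ have equal utilities on all of $Q$. This is a contradiction.
\end{proof}

\section{Auxiliary Markets}

In this section $S$ is fixed, and probabilities refer only to the noise. We assume that $\LP(S,(1-\epsilon)B\one)$ is feasible and that $S$ satisfies the conclusion of Lemma~\ref{lem:ties}. Let $U_{io}\subseteq\R_+^m$ be the set of prices at which $o$ is the unique best option of $z_i$.

\begin{lemma}\label{lem:shift}
If $C+a_{io}$ is feasible and $p(S,C+a_{io})\in U_{io}$, then $p(S_{-i},C)=p(S,C+a_{io})$.
\end{lemma}

\begin{proof}
Write $p=p(S,C+a_{io})$. For $q\ge0$ near $p$ we have $u(z_i,q)=v_{io}-\ip{a_{io}}{q}$, and so
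\[
F_{S,C+a_{io}}(q)=F_{S_{-i},C}(q)+v_{io}.
\]
Thus $p$ is a local minimizer of the convex function $F_{S_{-i},C}$, and hence a global one. The two sets of minimizers are convex and agree near $p$. Since $p$ has least norm in the first, it has locally least norm in the second, and therefore least norm there.
\end{proof}

\begin{lemma}\label{lem:measure}
For every fixed $f\in\R^m$ and every Borel set $H\subseteq\R^m_+$,
\begin{align*}
&\Pb\big(C-f/\eta\text{ is feasible},\ p(S,C-f/\eta)\in H\big)\\
&\qquad=\E\Big[\I\{C\text{ is feasible},\ p(S,C)\in H\}\exp\Big(\sum_{k\in T}f_k-\sum_{k=1}^m\lambda_k(e^{f_k}-1)\Big)\Big].
\end{align*}
\end{lemma}

\begin{proof}
For $K\subseteq[m]$ and $t\in\R^K$, consider the relaxed program that keeps only the supply constraints in $K$, with right-hand side $t$. When it is feasible, let $x^K(t)$ be its least-norm optimal allocation and let $L^K(t)\in\R^m$ be the load of that allocation. Let $p^K(t)$ be its least-norm dual solution, extended by zeros. Define $\Omega_K$ as the set of feasible $t$ with $L^K_k(t)=t_k$ for all $k\in K$.

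We claim that $C$ is feasible with $T=K$ if and only if
\begin{equation}\label{eq:cell}
C_K\in\Omega_K\qquad\text{and}\qquad C_k>L^K_k(C_K)\ \text{ for all }k\notin K.
\end{equation}
If \eqref{eq:cell} holds, then $x^K(C_K)$ is feasible for the full program. It is the least-norm optimum over a larger region, so it equals $x(C)$, and $T=K$. Conversely, if $T=K$, then the two feasible regions agree near $x(C)$. By convexity, $x(C)$ is optimal for the relaxed program and has least norm among its optima. This gives \eqref{eq:cell}.

In this situation $L=L^K(C_K)$. Every dual solution of the full program vanishes off $K$, and the two dual objectives agree on such vectors. So the two programs have the same dual solutions, and $p(S,C)=p^K(C_K)$.

The variable $C_k-f_k/\eta$ has survival function $\exp(-e^{f_k}e^{\eta(r-b)})$ at $r\in\R$. Its density is this function times $\eta e^{f_k}e^{\eta(r-b)}$. Apply \eqref{eq:cell} to $C-f/\eta$ and integrate out the coordinates outside $K$. The left side of the lemma becomes
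\[
\sum_{K\subseteq[m]}\int_{\Omega_K}\I\{p^K(t)\in H\}\prod_{k\in K}\big(\eta e^{f_k}\lambda^K_k(t)\big)\prod_{k=1}^m\exp\big(-e^{f_k}\lambda^K_k(t)\big)\,dt,
\]
where $\lambda^K_k(t)=e^{\eta(L^K_k(t)-b)}$. For $K=\emptyset$ the integral is a single term. At $f=0$, the two products give the density of $(T,C_T)$ on the event that $C$ is feasible. The ratio of the products at $f$ to the products at $0$ is the exponential in the statement.
\end{proof}

\begin{lemma}\label{lem:net}
There is a finite set $\mathcal N\subset\R^m$, determined by $S$, with $\log|\mathcal N|\le8\kappa A(S)$ and the following property. For every fractional allocation $y$ with load $L^y\le B\one$, some $\bar L\in\mathcal N$ satisfies $\|L^y-\bar L\|_\infty\le1/\eta$.
\end{lemma}

\begin{proof}
If buyer $i$ has an empty option, let $\pi_i$ give mass $1/(nM)$ to each other option. The remaining mass, which is at least $1-1/n$, goes to the empty option. Otherwise let $\pi_i$ be uniform. Let $L^\theta$ be the load of the logit market $\pi^\theta$, and define
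\[
\Psi(\theta)=\sum_i\mathrm{KL}(y_i\,\|\,\pi_i^\theta)\ge0.
\]
The allocation $y$ puts total weight at most $A(S)-B$ on nonempty options. Hence
\[
\Psi(0)\le\sum_{i,o}y_{io}\log\frac1{\pi_{io}}\le(A(S)-B)\ell+n\log\frac n{n-1}\le\ell A(S),
\]
where the last step uses $n\log\frac n{n-1}\le2\le B\ell$.

Start at $\theta=0$ and put $s=1/(4\eta B)\le1/4$. Suppose some good $k$ has $g:=|L^\theta_k-L^y_k|>1/\eta$, and let $\sigma$ be the sign of $L_k^\theta-L^y_k$. Using $\log(1+t)\le t$ and $a_{iok}^2\le a_{iok}$,
\begin{align*}
\Psi(\theta+\sigma se_k)-\Psi(\theta)
&=\sigma sL^y_k+\sum_i\log\sum_o\pi^\theta_{io}e^{-\sigma sa_{iok}}\\
&\le-sg+s^2L_k^\theta\\
&\overset{(a)}{\le}-sg+s^2(B+g)\overset{(b)}{\le}-\frac{sg}2\le-\frac1{8\beta}.
\end{align*}
Step (a) uses $L^y_k\le B$. Step (b) uses $sB=1/(4\eta)\le g/4$ and $s\le1/4$.

Since $\Psi\ge0$, at most $r=\lfloor8\beta\ell A(S)\rfloor$ such updates can be made. The final parameter satisfies $\|L^\theta-L^y\|_\infty\le1/\eta$. Let $\mathcal N$ consist of all loads $L^\theta$ in which $\theta$ is a sum of at most $r$ vectors of the form $\pm se_k$. Then $\log|\mathcal N|\le r\log(2m+1)\le8\kappa A(S)$.
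\end{proof}

\begin{lemma}\label{lem:few}
We have $\E[\I_G\Lambda]\le60\kappa A(S)$ and $\E[\I_G|T|]\le104\kappa A(S)$.
\end{lemma}

\begin{proof}
Write $\Phi(\bar L)=\sum_ke^{\eta(\bar L_k-b)}$. For a fixed vector $\bar L$, independence of the supplies gives
\[
\Pb(C\ge\bar L-\one/\eta)=\exp(-\Phi(\bar L)/e).
\]
Suppose $G$ holds and $\Lambda>e^2t$. Then $L\le C\le B\one$, so Lemma~\ref{lem:net} gives an $\bar L\in\mathcal N$ within $1/\eta$ of $L$. This vector satisfies $\Phi(\bar L)>et$ and $C\ge\bar L-\one/\eta$. The set $\mathcal N$ does not depend on $C$, so a union bound yields
\[
\Pb(G,\ \Lambda>e^2t)\le|\mathcal N|e^{-t}.
\]
Integrating the smaller of this bound and $1$ gives
\[
\E[\I_G\Lambda]\le e^2(\log|\mathcal N|+1)\le60\kappa A(S).
\]

Next, Lemma~\ref{lem:measure} with $f=\one$ and $H=\R_+^m$ gives $\E[\I_Ge^{|T|-(e-1)\Lambda}]\le1$. Since $t\le e^t$,
\[
\E[\I_G|T|]\le1+(e-1)\E[\I_G\Lambda]\le104\kappa A(S).\qedhere
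\]
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\delta_i(S)$ be the total variation distance between the laws of $p(S,C)$ and $p(S_{-i},C)$. If $\beta\le1$, then
\[
\sum_{i=1}^n\delta_i(S)\le200\kappa A(S).
\]
\end{lemma}

\begin{proof}
Write $p=p(S,C)$. For feasible $C$ define
\[
W_{io}=\sum_k\lambda_ka_{iok},\qquad N_{io}=\sum_{k\in T}a_{iok}-W_{io}.
\]
Fix $i$ and a Borel set $H$. The sets $U_{io}$ are disjoint for different $o$, so
\begin{align*}
\Pb(p(S_{-i},C)\in H)
&\overset{(a)}{\ge}\sum_o\Pb\big(C+a_{io}\text{ is feasible},\ p(S,C+a_{io})\in H\cap U_{io}\big)\\
&\overset{(b)}{\ge}\sum_o\E\Big[\I_G\I\{p\in H\cap U_{io}\}\exp\Big(-\eta\sum_{k\in T}a_{iok}+\sum_k\lambda_k(1-e^{-\eta a_{iok}})\Big)\Big]\\
&\overset{(c)}{\ge}\sum_o\E\Big[\I_G\I\{p\in H\cap U_{io}\}\Big(1-\eta(N_{io})_+-\frac{\eta^2}2W_{io}\Big)\Big].
\end{align*}
Step (a) is Lemma~\ref{lem:shift}, and step (b) is Lemma~\ref{lem:measure} with $f=-\eta a_{io}$. Step (c) uses $1-e^{-t}\ge t-t^2/2$ for $t\ge0$, then $a_{iok}^2\le a_{iok}$, and then $e^t\ge1+t$. Subtracting from $\Pb(p\in H)$ and taking the supremum over $H$, we obtain
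\begin{equation}\label{eq:tv}
\delta_i(S)\le\Pb(G^c)+\Pb(G,\ z_i\text{ is tied at }p)+\E\Big[\I_G\sum_o\I\{p\in U_{io}\}\Big(\eta(N_{io})_++\frac{\eta^2}2W_{io}\Big)\Big].
\end{equation}

To control $N_{io}$, put $s=1/(\eta B)\le1$ and $Z_{io}=sN_{io}-s^2W_{io}$. Apply Lemma~\ref{lem:measure} with $f=sa_{io}$ and $H=\R^m_+$. Since $e^{sa}-1\le(s+s^2)a$ for $a\in[0,1]$, this gives
\[
\E[\I_Ge^{Z_{io}}]\le1.
\]
Now use $Z_+\le\ell+e^{Z-\ell}$, together with $\eta/s=\beta$, $\eta s=1/B$ and $\eta^2\le1/B$:
\begin{equation}\label{eq:term}
\eta(N_{io})_++\frac{\eta^2}2W_{io}\le\beta\ell+\beta e^{Z_{io}-\ell}+\frac{3W_{io}}{2B}.
\end{equation}
The left side is zero for an empty option, so we apply \eqref{eq:term} only to nonempty ones.

On $G$, the condition $p\in U_{io}$ forces $x_{io}=1$. Therefore it holds for at most $A(S)$ nonempty options in total, and
\[
\sum_{i,o}\I\{p\in U_{io}\}W_{io}\le\sum_k\lambda_kL_k\le B\Lambda.
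\]
By Lemma~\ref{lem:ties}, at most $|T|$ buyers are tied. Summing \eqref{eq:tv} over $i$ and applying Lemma~\ref{lem:few},
\begin{align*}
\sum_i\delta_i(S)&\le\frac12+\E[\I_G|T|]+\beta\ell A(S)+\beta nMe^{-\ell}+\frac32\E[\I_G\Lambda]\\
&\le1+\Big(104+\frac12+90\Big)\kappa A(S)\le200\kappa A(S).\qedhere
\end{align*}
\end{proof}

\section{Generalization to Fresh Buyers}

We now let $S$ be random again.

\begin{lemma}\label{lem:transfer}
Suppose Assumptions~\ref{as:gen} and~\ref{as:feas} hold and $\Delta\le1$. For every measurable function $\psi(p,z,o)$ with values in $[0,1]$,
\[
\Big|\E\sum_i\psi\big(\widehat p,z_i',o(z_i',\widehat p)\big)-\E\Big[\I_G\sum_{i,o}x_{io}\psi(\widehat p,z_i,o)\Big]\Big|\le505\kappa A.
\]
\end{lemma}

\begin{proof}
Write $\varphi(p,z)=\psi(p,z,o(z,p))$ and $p_{-i}=p(S_{-i},C)$. Conditioning on $(S,z_i')$ shows that
\[
|\E\varphi(\widehat p,z_i')-\E\varphi(p_{-i},z_i')|\le\E\delta_i(S),\qquad
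|\E\varphi(\widehat p,z_i)-\E\varphi(p_{-i},z_i)|\le\E\delta_i(S).
\]
The pairs $(p_{-i},z_i)$ and $(p_{-i},z_i')$ have the same law. By Lemma~\ref{lem:stable}, the expectations of $\sum_i\varphi(\widehat p,z_i')$ and $\sum_i\varphi(\widehat p,z_i)$ thus differ by at most $400\kappa A$.

Restricting the second sum to $G$ changes its expectation by at most $1/2$. On $G$, replacing each buyer's choice by $x_i$ affects only tied buyers. By Lemmas~\ref{lem:ties} and~\ref{lem:few}, this costs at most $104\kappa A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clear}]
For each $p$, select the first term that attains the maximum in $\err(p)$. The selection depends only on $p$ and the distributions $\mathcal D_i$. Define
\[
\big(\psi(p,z,o),\,t(p)\big)=
\begin{cases}
(0,\ 0)&\text{if }\err(p)=0,\\
(a_{ok},\ B)&\text{if the term is }D_k(p)-B,\\
(1-a_{ok},\ n-(1-\epsilon)B)&\text{if the term is }(1-\epsilon)B-D_k(p).
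\end{cases}
\]
In each case $t(p)\ge0$ and
\[
\sum_i\E\psi(p,z_i',o(z_i',p))=t(p)+\err(p).
\]
On $G$ we have $L_k\le B$ for every $k$, and $L_k=C_k\ge(1-\epsilon)B$ whenever $\widehat p_k>0$. Hence
\[
\I_G\sum_{i,o}x_{io}\psi(\widehat p,z_i,o)\le t(\widehat p).
\]
Lemma~\ref{lem:transfer} now gives $\E\,\err(\widehat p)\le505\kappa A\le\Delta A$. Under the conditions of the second claim, $\rho\ge1$ and $\Delta\le\epsilon/\rho$, so $\Delta A\le\epsilon B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:serve}]
Here $\Delta\le\epsilon$. For fixed $p$, consider measurable acceptance rules $g_i$ with values in $[0,1]$, and set
\[
\rej(p)=\inf\Big\{\sum_i\E[1-g_i(z_i')]\ :\ \sum_i\E[g_i(z_i')\,a(z_i',p)]\le B\one\Big\}.
\]
This convex problem has finitely many supply constraints, and $g=0$ satisfies them strictly. Lagrange duality gives
\[
\rej(p)=\sup_{\mu\ge0}\Big\{\sum_i\E\min\{1,\ip{\mu}{a(z_i',p)}\}-B\|\mu\|_1\Big\}.
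\]
Let $\mu(p)$ be the first nonnegative rational vector, in a fixed enumeration, whose value is within $1$ of this supremum. Take $\psi(p,z,o)=\min\{1,\ip{\mu(p)}{a_o}\}$. On $G$,
\[
\sum_{i,o}x_{io}\psi(\widehat p,z_i,o)\le\ip{\mu(\widehat p)}{L}\le B\|\mu(\widehat p)\|_1.
\]
The right side is at most $n+1$ by the choice of $\mu$, so it is integrable. Lemma~\ref{lem:transfer} yields
\[
\E\,\rej(\widehat p)\le505\kappa A+1.
\]
Applied to the indicator of a nonempty option, the same lemma shows that the expected number of fresh buyers who choose a nonempty option is at most $A+505\kappa A\le2A$.

Given $\widehat p$, choose feasible rules $g_i$ whose cost is within $1$ of $\rej(\widehat p)$. Serve each buyer who chooses a nonempty option with probability $(1-\epsilon)g_i(z_i')$, independently. The load on each good is then a sum of independent variables in $[0,1]$ with mean at most $(1-\epsilon)B$. By the Chernoff bound, some load exceeds $B$ with probability at most
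\[
m\exp\big(B(\epsilon+\log(1-\epsilon))\big)\le me^{-\epsilon^2B/2}\le\frac1n.
\]
In that case refuse everyone. This procedure always respects the supply, so it refuses at least $|R|$ buyers. Since $1-(1-\epsilon)g\le1-g+\epsilon$,
\[
\E|R|\le\big(\E\,\rej(\widehat p)+1\big)+2\epsilon A+1\le\Delta A+2\epsilon A\le3\epsilon A.
\]

For welfare, take $\psi(p,z,o)=v_o$. On $G$, the value of $\LP(S,C)$ is at least $1-\epsilon$ times that of $\LP(S,B\one)$, as one sees by mixing an optimal allocation with the empty options. The event $G$ is independent of $S$, and $\OPT\le\min\{n,A\}$. By Lemma~\ref{lem:transfer}, the expected total value demanded by fresh buyers is at least
\[
(1-\epsilon)\OPT-\tfrac12-505\kappa A\ge\OPT-2\epsilon A.
\]
Each refusal loses value at most $1$, which proves the claim.
\end{proof}

\section{Quantile Regression}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
For prices $p$, put $\theta_k=(p_{k,+}-p_{k,-})/2$. Option $w$ has utility
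\[
w(Y-\ip{\theta}{X})-\|p\|_1/2.
\]
So Assumption~\ref{as:gen} holds, and a fresh buyer almost surely takes $w=\tau-\I\{Y\le\ip{\theta}{X}\}$. Summing the best utilities and adding $\ip{C}{p}$ also gives the penalized objective of Section~\ref{sec:qr}.

Mixing the options $\tau$ and $\tau-1$ with weights $1-\tau$ and $\tau$ puts load $n/2=(1-\epsilon)B$ on every good. So Assumption~\ref{as:feas} holds. Here $m=2d$, $M=2$ and $n/2\le B\le n$. Thus $\ell\le\iota=\log(8dn)$, and
\[
\Delta\le\frac{4200\log^4(8dn)}{\epsilon^2n}=\epsilon.
\]

The expected demands are $D_{k,\pm}(p)=\frac n2(1\pm\E[wX_k])$. It follows that
\[
\max_k|\E[wX_k]|\le\frac{2B}n-1+\frac{2\,\err(p)}n\le2\epsilon+\frac{2\,\err(p)}n.
\]
Theorem~\ref{thm:clear} and $A\le2n$ give $\E\,\err(\widehat p)\le2\epsilon n$, which completes the proof.
\end{proof}

\end{document}
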